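# Noisy Dynamical Systems, Including Unstable RNNs, Have Exact Stable Realisations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for a single time-series often assume that the data come from a stable system driven by i.i.d. noise. This appears to exclude chaotic and multistable dynamics. We prove that it does not. Every stochastic state-space system with inputs whose transition density on a box is smooth and positive has exactly the input-output law of a finite-dimensional, time-invariant contraction. The contraction is driven by the same input and by bounded i.i.d. noise, and it contracts for every value of both. The result covers noisy recurrent neural networks (RNNs) with arbitrary weights. We 1) construct the realisation, 2) show that the infimum of the achievable contraction rates for the state process equals its mixing rate, 3) derive consequences for simulation and learning on an infinite horizon, and 4) show that mixing alone does not suffice and that a stable innovation form need not exist.

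## 1 Introduction

Stability is the usual route to learning guarantees that do not deteriorate with the time horizon. Eringis et al. [1] use it twice. Their predictors belong to a class $\mathcal S$ of exponentially convergent systems, and their data must be the output of a class $\mathcal S$ system driven by i.i.d. noise. We ask which data satisfy this *generator assumption*.

**Contribution.** We show that it holds for systems with non-degenerate noise on a box, however unstable their equations are. Each such system has a contractive realisation that reproduces its law exactly, on the whole time axis and for all input sequences. We also determine the optimal contraction rate. It follows that an RNN with $\|A\|_2\le 1/2$ can stay within $\epsilon$ of a true sample path of a noisy chaotic system forever.

**Motivation.** A stationary Gaussian process with a rational spectral density is the output of a stable linear system driven by white noise [3]. In linear identification, stability of the generator is therefore only a choice of representation. In the non-linear theory it has been a hypothesis [1, 2], checked on the model equations, and a single bistable neuron fails that check. Our theorem is a non-linear counterpart of the linear fact.

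**Causal representations by i.i.d. noise.** The question goes back to Wiener [4] and Rosenblatt [5]. For the chains considered here, regeneration gives a measurable representation [6, 7]. It forgets its past after a random, unbounded time, and between regenerations it is as unstable as the original system. In contrast, class $\mathcal S$ requires Lipschitz dependence and a rate of forgetting common to all noise sequences. Proposition 5.1 shows that regeneration does not imply this.

**Markov chains as random maps.** Representations by smooth or continuous random maps were constructed in [8, 9], without contraction. The theory of iterated random functions [10] assumes contraction on average and deduces convergence in law. Doukhan and Truquet [11] recently showed that the natural representation of a uniformly ergodic autoregression can fail to forget its initial state. We go from convergence in law to uniform contraction, and we allow inputs.

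**Expressivity of stable RNNs.** Miller and Hardt [12] studied what is lost by imposing stability. Bishop [13] proved time-uniform approximation by RNNs for systems that already contract in the mean. Deterministic RNNs that produce chaos have exploding gradients [14]. In contrast, we assume no contraction of the target, and we use its noise to remove the instability.

**Outline.** Section 2 states the problem and an informal theorem. Sections 3 and 4 define the systems and assumptions. Section 5 gives the results and Section 6 illustrates them. The proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $Q=[0,1]^d$. A box is a product of compact intervals, and state boxes are rescaled to $Q$. Smooth means that all derivatives are continuous up to the boundary. Finite sets are identified with sets of integers.

## 2 Problem Formulation and Realisation Setting

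A *noisy system* $\Sigma$ has a state $x(t)\in Q$, an input $v(t)$ in a box $U$, and an output $y(t)$:
$$x(t+1)\sim p(\cdot\mid x(t),v(t)),\qquad y(t)=h(x(t),v(t),w(t)).\tag{1}$$
The first relation gives the conditional density of $x(t+1)$ given the past. The sensor noise $w$ is i.i.d. and independent of $x$. If $U$ is a point, we call $\Sigma$ input-free.

Let $P_v$ be the transition kernel, and put
$$\Delta_k=\sup\big|P_{v_0}\cdots P_{v_{k-1}}(x,A)-P_{v_0}\cdots P_{v_{k-1}}(x',A)\big|,$$
with the supremum over inputs, states $x,x'$ and Borel sets $A$. This sequence is submultiplicative, so the *mixing rate*
$$\lambda=\lim_{k\to\infty}\Delta_k^{1/k}$$
exists. For the input-free systems considered below, $\lambda$ is the modulus of the second eigenvalue of $P$.

We seek a deterministic system
$$s(t+1)=f(s(t),\zeta(t)),\qquad y(t)=g(s(t),\zeta(t)),\qquad \zeta=(v,e),\tag{2}$$
whose output has the law of (1) when $e$ is i.i.d.

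**Theorem 2.1 (Informal theorem).** *If $p$ is smooth and positive, then (2) can be chosen to be a contraction with any rate $\tau\in(\lambda,1)$. If $y=x$, no rate below $\lambda$ is possible.*

**Remark 2.1 (Two kinds of forgetting).** The rate $\lambda$ describes how fast distributions merge. The rate $\tau$ describes how fast trajectories merge under the worst noise sequence. The theorem converts the first kind of forgetting into the second.

**Proof strategy.** We first simulate a finite block of the chain so that its endpoint depends contractively on its starting point. Hidden regenerations bring all trajectories close together (Lemma A.3).

The main step is to contract nearby trajectories without knowing future inputs (Lemma A.4). Hidden random signs perturb the early noise of the block, and the same signs bias its last transition. Each effect averages to zero alone. Their correlation cancels the pathwise sensitivity to the starting point, leaving only the sensitivity of the endpoint's distribution.

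Concatenating blocks would require a clock, and a time-invariant contraction cannot contain one. We let the noise choose the block boundaries by a local rule (Lemma A.6). The rule sometimes produces short blocks, but only at the times of an exactly i.i.d. Bernoulli process. At those times the chain can be regenerated without changing its law.

## 3 Class of Dynamical Systems

In (2), states and inputs range over bounded subsets of Euclidean spaces.

**Definition 3.1 (Class $\mathcal S$ [1]).** System (2) is of class $\mathcal S$ with rate $\tau\in[0,1)$ if $g$ is Lipschitz and there are $C,L$ with the following properties.

1. Each input $\zeta$ on $\mathbb Z$ has a unique state trajectory $s_\zeta$ on $\mathbb Z$, its *steady state*. Any trajectory started at $t_0$ satisfies $|s(t)-s_\zeta(t)|\le C\tau^{t-t_0}|s(t_0)-s_\zeta(t_0)|$.
2. For any two inputs, $|s_\zeta(t)-s_{\zeta'}(t)|\le L\sum_{k\ge1}\tau^{k-1}|\zeta(t-k)-\zeta'(t-k)|$.

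The steady-state outputs then satisfy, for some $L'$,
$$|y_\zeta(t)-y_{\zeta'}(t)|\le L'\Big(|\zeta(t)-\zeta'(t)|+\sum_{k\ge1}\tau^{k-1}|\zeta(t-k)-\zeta'(t-k)|\Big).\tag{3}$$

**Contractions.** We call (2) a *$\tau$-contraction* if its state set is compact, $f$ and $g$ are Lipschitz, and
$$|f(s,\zeta)-f(s',\zeta)|\le\tau|s-s'|\quad\text{for all }s,s',\zeta .$$
Iterating this inequality shows that it is of class $\mathcal S$ with rate $\tau$ and $C=1$.

**Definition 3.2 (Realisation).** A class $\mathcal S$ system, together with a bounded i.i.d. process $e$, *realises* $\Sigma$ if for every $v\in U^{\mathbb Z}$ its steady-state output for $(v,e)$ has the law of the process $(y(t))_{t\in\mathbb Z}$ in (1). A realisation of a stationary process is defined in the same way, without $v$.

**Remark 3.1 (Feedback).** Suppose that, from time $0$, a controller selects $v(t)$ from a finite set using earlier outputs. Every finite-horizon closed-loop probability is a sum of open-loop probabilities over input words. A realisation therefore reproduces these experiments too.

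## 4 Assumptions on the Noisy System

**Assumption 4.1 (Non-degenerate noise).** The transition density is
$$p(x'\mid x,v)=\hat p(x'\mid\phi(x),v),$$
where $\phi$ is a Lipschitz map from $Q$ to a box $\mathbb B$. The function $\hat p$ is smooth and strictly positive on $Q\times\mathbb B\times U$, and is a probability density in $x'$. The map $h$ is Lipschitz and $w$ takes values in a compact set.

Write $p_-=\min p$ and $p_+=\max p$. Since $\Delta_1\le1-p_-$, we have $\lambda<1$, and each input determines a unique law for (1) on $\mathbb Z$. Table 1 gives examples.

*Table 1: Systems satisfying Assumption 4.1. The weights and the Gaussian variance $\sigma^2>0$ are arbitrary.*

| System | Noise |
|---|---|
| $x^+=\tanh(Ax+Bv+b+\xi)$ | independent logistic $\xi_i$, with density $\frac12\operatorname{sech}^2$ |
| $x^+=F(x)+Bv+\xi$ with $F$ Lipschitz, e.g. $F(x)=A\,\mathrm{ReLU}(x)+b$ | Gaussian, conditioned on $x^+$ lying in the state box |
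| $x^+=F(x,v)+\xi \bmod 1$ with $F$ smooth | Gaussian |

In the first row the density on $[-1,1]^d$ is $\prod_i\frac{1-m_i^2}{2(1-m_ix_i')^2}$, where $m=\tanh(Ax+Bv+b)$. In the two RNN examples, weights ranging over a box can be treated as further components of $v$.

## 5 Results

**Theorem 5.1.** *Let $\Sigma$ satisfy Assumption 4.1.*

*(a) For every $\tau\in(\lambda,1)$, $\Sigma$ is realised by a finite-dimensional $\tau$-contraction. If $y=x$, then $g$ can be taken to depend on $s$ only.*

*(b) If $y=x$, every class $\mathcal S$ realisation of $\Sigma$ has rate $\tau\ge\lambda$.*

In particular, the generator assumption of [1] holds for every input-free system satisfying Assumption 4.1. Autoregressions are also covered, although their companion form has degenerate noise.

**Corollary 5.1 (Several lags).** *Suppose that $x(t+1)$ instead has conditional density $\hat p(\cdot\mid\phi(x(t)),\dots,\phi(x(t-n+1)),v(t))$, with $\hat p$ smooth and positive. Then the system is realised by a finite-dimensional contraction.*

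**Corollary 5.2 (Stable RNNs are universal generators).** *Under Assumption 4.1 there is a realisation $x=x(v,e)$ of the state process with the following property. For every $\epsilon>0$ there is an RNN*
$$s(t+1)=\mathrm{ReLU}(As(t)+B\zeta(t)+b),\qquad \hat x(t)=Cs(t)+b',\qquad\|A\|_2\le\tfrac12,$$
*whose steady state satisfies $\sup_{t\in\mathbb Z}|\hat x(t)-x(t)|\le\epsilon$ for all input and noise sequences.*

**Corollary 5.3 (Simulation on an infinite horizon).** *Let Assumption 4.1 hold with input $v=(u,\theta)$, where $\theta$ is a parameter in a box $\Theta\subset\mathbb R^{n_\theta}$. All the models can be simulated exactly and causally from one noise sequence so that, for a constant $G$,*
$$\sup_{t\in\mathbb Z}|y_\theta(t)-y_{\theta'}(t)|\le G|\theta-\theta'|$$
*for every input $u$ and every noise sequence.*

Thus a parameter error $\epsilon$ keeps the simulated path within $G\epsilon$ of a sample path of the true system for all time.

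For learning, let the data $(u,y)$ be the output of an input-free system satisfying Assumption 4.1. Let the predictors $\hat y_\theta$ be a family as in Corollary 5.3. Run its realisation from a fixed state at time $0$, with one noise sequence independent of the data. For a Lipschitz loss $\ell$, put
$$\hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\ell(y(t),\hat y_\theta(t)).$$
Let $\mathcal L(\theta)$ be the steady-state expected loss of the original noisy predictor.

**Corollary 5.4 (Generalisation without stability assumptions).** *There is $G$ such that, for every $N\ge2$, prior $\pi$, $\beta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\forall\hat\rho:\quad E_{\hat\rho}\mathcal L\le E_{\hat\rho}\hat{\mathcal L}_N+\frac{D_{\rm KL}(\hat\rho\|\pi)+\ln(1/\delta)}{\beta}+\frac{G^2\beta+G}{N}.$$
*Also, with probability at least $1-\delta$,*
$$\sup_\theta\big(\mathcal L(\theta)-\hat{\mathcal L}_N(\theta)\big)=O\Big(\sqrt{(n_\theta\ln N+\ln(1/\delta))/N}\Big).$$

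A bound of the first form also follows from concentration for Markov chains [21]. The realisation adds that, with the noise fixed, $\hat{\mathcal L}_N$ is Lipschitz in $\theta$ uniformly in $N$. This gives the second bound.

**Proposition 5.1 (Obstructions).**

*(i) A stationary Markov chain on $\{0,1\}$ with positive transition probabilities has no class $\mathcal S$ realisation unless it is i.i.d.*

*(ii) A stationary process with $|y(1)-y(0)|\ge c>0$ almost surely has no class $\mathcal S$ realisation.*

*(iii) Let $\Sigma$ be input-free, satisfy Assumption 4.1, and have $y=x$. Suppose there are disjoint non-empty closed sets $Q_1,Q_2$ with $P(x,Q_i)>1/2$ for all $x\in Q_i$. Then no class $\mathcal S$ realisation has $P(x(t),\cdot)$ as the conditional law of $x(t+1)$ given $(e(j))_{j\le t}$. In particular, none is in innovation form, where $e$ and $x$ generate the same filtration.*

**Discussion of the assumptions.** Part (i) shows that a connected state set matters. Part (ii) shows that positivity matters: it applies to a half-turn of the circle with small uniform noise. Both examples are uniformly ergodic, so mixing alone does not give the theorem.

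**Role of the hidden state.** By (iii), a stable generator of a bistable process must hold information about the future that past outputs do not reveal. This differs from linear Gaussian theory, where the innovation form is a stable generator [3].

**Role of the constants.** The rate in Theorem 5.1 is optimal. The state dimension and the gain $L$ produced by the proof can be very large, and we do not estimate them. The constants in the corollaries depend on the whole system, including its dimensions.

## 6 Illustrative Example

Consider $x(t+1)=m\,x(t)+v(t)+\xi(t)\bmod1$, with $\xi(t)\sim\mathcal N(0,\sigma^2)$ and $m\in\{1,2\}$. The $k$-step law is a wrapped Gaussian of variance $\sigma^2\sum_{j<k}m^{2j}$. Its Fourier series gives $\lambda=e^{-2\pi^2\sigma^2}$ for $m=1$ and $\lambda=0$ for $m=2$.

For $m=1$, trajectories with common noise never approach each other on the circle. Yet every rate above $e^{-2\pi^2\sigma^2}$ is realisable, and no rate below it is. For $m=2$, small errors double at each step. Yet for every $\sigma>0$ the same input-output law is produced by a contraction with an arbitrarily small rate.

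The neuron $x^+=\tanh(2x+\xi)$, with the logistic noise of Table 1, has two attracting equilibria when $\xi=0$. It has a contractive realisation by Theorem 5.1. It has no stable innovation form, by Proposition 5.1(iii) with $Q_1=[\frac12,1]=-Q_2$.

## 7 Conclusion

For systems with non-degenerate noise on a box, stability of the generator is a choice of representation, and its optimal rate is the mixing rate. No input-output experiment of the kinds considered here can distinguish such a system from a contraction. It remains open how small the dimension and the gain can be, whether the realisation can be learned efficiently, and what happens on unbounded state sets.

## References

1. D. Eringis, J. Leth, Z.-H. Tan, R. Wisniewski, M. Petreczky. PAC-Bayes generalisation bounds for dynamical systems including stable RNNs. AAAI, 2024. arXiv:2312.09793.
2. M. Petreczky, J. Leth, E. Lukács, B. Daróczy. From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767.
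3. A. Lindquist, G. Picci. *Linear Stochastic Systems.* Springer, 2015.
4. N. Wiener. *Nonlinear Problems in Random Theory.* MIT Press, 1958.
5. M. Rosenblatt. Stationary Markov chains and independent random variables. *J. Math. Mech.* 9, 1960.
6. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.
7. D. Murdoch, P. Green. Exact sampling from a continuous state space. *Scand. J. Statist.* 25, 1998.
8. A. Quas. On representations of Markov chains by random smooth maps. *Bull. London Math. Soc.* 23, 1991.
9. J. Jost, M. Kell, C. Rodrigues. Representation of Markov chains by random maps: existence and regularity conditions. arXiv:1207.5003.
10. P. Diaconis, D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.
11. P. Doukhan, L. Truquet. Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.
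12. J. Miller, M. Hardt. Stable recurrent models. ICLR, 2019.
13. A. Bishop. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.
14. J. Mikhaeil, Z. Monfared, D. Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. NeurIPS, 2022.
15. M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.
16. J. Moser. On the volume elements on a manifold. *Trans. AMS* 120, 1965.
17. W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2, 1982.
18. J. Dixmier, P. Malliavin. Factorisations de fonctions et de vecteurs indéfiniment différentiables. *Bull. Sci. Math.* 102, 1978.
19. M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
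20. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
21. D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 2015.

## A Appendix

Lemmas A.1–A.4 lead to Lemma A.5. Together with Lemma A.6, it proves Theorem 5.1(a) for smooth $p$. Lemma A.7 then handles a Lipschitz $\phi$. In Lemmas A.1–A.5, $p$ is smooth and positive, and $y$ denotes a point of $Q$.

### A.1 Supporting Relations

Let $q$ be a positive continuous density on $Q$. Let $q_i$ be the marginal density of the first $i$ coordinates, with $q_0=1$. The Knothe–Rosenblatt map [15]
$$R_q(y)_i=\frac{\int_0^{y_i}q_i(y_1,\dots,y_{i-1},s)\,ds}{q_{i-1}(y_1,\dots,y_{i-1})}$$
is a triangular bijection of $Q$ that carries $q$ to the uniform law. Put $T_q=R_q^{-1}$.

Suppose $q$ depends on a parameter in a compact convex set and is jointly smooth, or jointly Lipschitz. Then so are $R_q$ and $T_q$. For $T_q$, solve for one coordinate at a time and use $\partial_iR_q(y)_i\ge\min q/\max q$.

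**Lemma A.1 (Correction).** *There is $\kappa$, depending only on $p$, with the following property. For $q=p(\cdot\mid x,v)$ and any positive continuous density $q'$, the map $T_q\circ R_{q'}$ carries $q'$ to $q$ and moves each point by at most $\kappa\|q-q'\|_\infty$.*

*Proof.* The numerators of $R_q(y)_i$ and $R_{q'}(y)_i$ differ by at most $\|q-q'\|_\infty$, as do the denominators. The denominator for $q$ is at least $p_-$, and $R_{q'}(y)_i\in[0,1]$. Hence $|R_q-R_{q'}|\le2\sqrt d\,\|q-q'\|_\infty/p_-$. Apply $T_q$, whose Lipschitz constant is bounded uniformly in $x,v$. ∎

The next lemma is a version on the cube of the divergence equation used by Moser [16].

**Lemma A.2.** *If $F$ is smooth on $[0,1]^D$ and $\int F=0$, then*
$$F=\sum_{j=1}^D\partial_{u_j}\big[u_j(1-u_j)N_j\big].$$
*The $N_j$ are smooth, also in any parameters of $F$. They are obtained from $F$ by fixed linear operations that commute with integration over parameters.*

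*Proof.* Let $I_j$ integrate out $u_1,\dots,u_j$, and put $F_j=I_{j-1}F-I_jF$. Then $\sum_jF_j=F$ and $\int F_j\,du_j=0$. Displaying only the $j$th argument, set
$$N_j=\int_0^1\big[F_j(su_j)-F_j(u_j+s(1-u_j))\big]\,ds .$$
Then $u_j(1-u_j)N_j=(1-u_j)\int_0^{u_j}F_j-u_j\int_{u_j}^1F_j=\int_0^{u_j}F_j$. ∎

### A.2 Lemmas

A *sampler of length $n$* consists of a random seed $\omega$ and Lipschitz maps
$$X_j(x,v_0,\dots,v_{j-1},\omega),\qquad 1\le j\le n.$$
The seed takes values in the product of a cube and a finite set, and its law does not depend on $x$ or $v$. For all $x,v$, the vector $(X_1,\dots,X_n)$ must have the law of the chain started at $X_0=x$. Note that $X_j$ may not use later inputs.

The *gain* is the Lipschitz constant of $X_n$ in $x$, uniformly over $v,\omega$. The *plain sampler* is $X_j=T_{p(\cdot\mid X_{j-1},v_{j-1})}(u_j)$, with independent uniform $u_j$.

**Lemma A.3 (Gathering).** *For every $\epsilon>0$ there is a sampler, of some length $k$, with $|X_k(x,v,\omega)-X_k(x',v,\omega)|\le\epsilon$ for all $x,x',v,\omega$.*

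*Proof.* Put $c=p_-/2$ and split $p=c+(1-c)q$, as in [6]. At each step $j<k$, toss an independent coin. With probability $c$, *reset* by taking $X_j=u_j$. Otherwise take a plain step for $q$. These steps have the correct law.

Given $X_1,\dots,X_{k-1}$, the probability that no reset occurred is
$$\eta=\prod_{j<k}\Big(1-\frac{c}{p(X_j\mid X_{j-1},v_{j-1})}\Big)\le(1-c/p_+)^{k-1}.$$
Write $H=p(\cdot\mid X_{k-1},v_{k-1})$. Put $Y=T_H(u_k)$ if a reset occurred, and $Y=u_k$ otherwise. For each seed, $Y$ does not depend on $x$. Its conditional density given $X_1,\dots,X_{k-1}$ is $\tilde H=(1-\eta)H+\eta$.

Set $X_k=T_H(R_{\tilde H}(Y))$. This has the correct conditional law, and all maps are smooth for fixed coins. Lemma A.1 gives $|X_k-Y|\le\kappa p_+\eta$, which is at most $\epsilon/2$ for large $k$. ∎

**Lemma A.4 (Local contraction).** *Let $\rho\in(\lambda,1)$. There are $k\ge2$, $\epsilon>0$, a seed $\omega$ and Lipschitz maps $X_j(x,z,v_0,\dots,v_{j-1},\omega)$, $j\le k$, defined for $x,z\in Q$ with $|x-z|\le\epsilon$, such that:*

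1. *for all $x,z,v$, the vector $(X_1,\dots,X_k)$ has the law of the chain started at $x$;*
2. *$X_k$ is $\rho^k$-Lipschitz in $x$, for all $z,v,\omega$.*

*Proof.* **Choice of $k$.** Let $p_k(y\mid x)$ be the $k$-step density, with the inputs suppressed. Then
$$\nabla_xp_k(y\mid x)=\int\nabla_xp(x_1\mid x,v_0)\,\big[P_{v_1}\cdots P_{v_{k-2}}\,p(y\mid\cdot,v_{k-1})\big](x_1)\,dx_1 .$$
The first factor integrates to zero, and the second has oscillation at most $p_+\Delta_{k-2}$. Hence
$$\alpha_k:=\sup|\nabla_xp_k|\le p_+\|\nabla_xp\|_\infty\Delta_{k-2}.$$
Fix $k$ with $\kappa\alpha_k<\rho^k$.

**The sensitivity to be cancelled.** Put $D=d(k-1)$. Let $\Gamma_j(x,v,u)$, with $u\in[0,1]^D$, be the plain sampler of length $k-1$. Define
$$H(x,u,y)=p(y\mid\Gamma_{k-1}(x,v,u),v_{k-1}),$$
so that $\int H\,du=p_k(y\mid x)$ and $\int H\,dy=1$. The functions
$$F_i(u,y)=\partial_{x_i}H(z,u,y)-\partial_{x_i}p_k(y\mid z),\qquad i\le d,$$
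integrate to zero in $u$, and also in $y$. Lemma A.2 gives $N_{ji}$, smooth in $(z,v,u,y)$, with
$$F_i=\sum_j\partial_{u_j}\big[u_j(1-u_j)N_{ji}\big],\qquad\int N_{ji}\,dy=0.\tag{4}$$

**Construction.** The seed has three independent uniform parts: $\tilde u\in[0,1]^D$, $u'\in Q$ and a sign matrix $S\in\{\pm1\}^{D\times d}$. Choose a constant $\psi>0$ so small that
$$q(y\mid\tilde u,S)=H(z,\tilde u,y)+\psi\sum_{j,i}S_{ji}N_{ji}(\tilde u,y)\ge p_-/2$$
for all arguments, including $z$ and $v$. By (4), $q$ is a probability density in $y$. Put $Y=T_{q(\cdot\mid\tilde u,S)}(u')$. This point does not depend on $x$.

Let $\mu=S(x-z)/\psi\in\mathbb R^D$, and restrict $|x-z|$ so that all $|\mu_j|\le1/2$. The map
$$\Phi_\mu(u)_j=u_j+\mu_ju_j(1-u_j)$$
is a diffeomorphism of $[0,1]^D$ with Jacobian $J_\mu(u)=\prod_j(1+\mu_j(1-2u_j))$. Put $u=\Phi_\mu^{-1}(\tilde u)$. The pair $(u,Y)$ has density
$$\tilde H(x,u,y)=\mathbb E_S\big[J_\mu(u)\,q(y\mid\Phi_\mu(u),S)\big].$$
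The $\mu_j$ are independent and centred, so $\int\tilde H\,dy=\mathbb E_SJ_\mu(u)=1$. Thus $u$ is exactly uniform, and $\tilde H(x,u,\cdot)$ is the conditional density of $Y$ given $u$. Define
$$X_j=\Gamma_j(x,v,u)\quad(j<k),\qquad X_k=T_{H(x,u,\cdot)}\big(R_{\tilde H(x,u,\cdot)}(Y)\big).$$
Given $u$, the point $X_k$ has density $p(\cdot\mid X_{k-1},v_{k-1})$. This proves property 1. Since $u$ does not depend on $v$, no $X_j$ uses later inputs. For fixed $S$, all maps are smooth.

**Contraction.** At $x=z$ we have $\tilde H=H$, because $\mathbb ES=0$. Moreover,
$$\partial_{\mu_j}\big[J_\mu(u)\,q(y\mid\Phi_\mu(u),S)\big]_{\mu=0}=\partial_{u_j}\big[u_j(1-u_j)\,q(y\mid u,S)\big].$$
We also have $\partial\mu_j/\partial x_i=S_{ji}/\psi$ and $\mathbb E_S[S_{ji}q]=\psi N_{ji}$. By (4), therefore, $\partial_{x_i}\tilde H=F_i$ at $x=z$. Equivalently,
$$\nabla_x(H-\tilde H)\big|_{x=z}=\nabla_xp_k(y\mid z).$$
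Taylor's formula, which holds uniformly in $u,y$, and Lemma A.1 give
$$|X_k-Y|\le\kappa\alpha_k|x-z|+O(|x-z|^2).$$
Since $Y$ does not depend on $x$, we obtain $\|\partial_xX_k\|_2\le\kappa\alpha_k<\rho^k$ at $x=z$. This holds first for interior $z$, and then for all $z$ by continuity. The derivative is uniformly continuous on its compact domain, so $\|\partial_xX_k\|_2\le\rho^k$ whenever $|x-z|\le\epsilon$, for some $\epsilon>0$. The set of such $x$ is convex, which proves property 2. ∎

**Lemma A.5 (Contractive blocks).** *For $\rho\in(\lambda,1)$ there is $r\ge1$ such that every length $n>r$ has a sampler of gain at most $\rho^n$.*

*Proof.* Fix $\rho_0\in(\lambda,\rho)$, and take $k,\epsilon$ from Lemma A.4 for $\rho_0$. Fix a reference point $x_*\in Q$. Apply Lemma A.3 to $x$ and to $x_*$ with the same seed, obtaining endpoints $x^{(0)},z^{(0)}$ within distance $\epsilon$. Then apply Lemma A.4 repeatedly, with successive inputs and fresh seeds:
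$$x^{(i+1)}=X_k(x^{(i)},z^{(i)}),\qquad z^{(i+1)}=X_k(z^{(i)},z^{(i)}).$$
The distance stays at most $\epsilon$, and $z^{(i)}$ never depends on $x$. Finish with fewer than $k$ plain steps.

Conditionally on all earlier seeds, each block of the $x$-trajectory has the correct law, whatever $z^{(i)}$ is. So this is a sampler. Its gain is at most $C\rho_0^n$, with $C$ independent of $n$, and this is at most $\rho^n$ for large $n$. ∎

The greedy step in the next proof is the standard marker construction of symbolic dynamics [17]. What we need in addition is that its exceptional times are exactly i.i.d.

**Lemma A.6 (Blocks without a clock).** *Let $r\ge1$ and $M\ge2$ be integers. There is a shift-invariant rule assigning to every colour sequence $c\in\{1,\dots,Mr\}^{\mathbb Z}$ a set $\mathcal R$ of resets and a set $\mathcal C\supseteq\mathcal R$ of cuts, such that:*

1. *membership of $t$ in either set depends only on the colours within distance $W=(Mr+1)r$ of $t$;*
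2. *every interval of $2r+1$ times contains a cut, and consecutive cuts $t'<t''$ with $t''\notin\mathcal R$ satisfy $t''-t'>r$;*
3. *for i.i.d. uniform colours, the indicators of $\mathcal R$ are i.i.d. with mean $1/M$.*

*Proof.* Extend $\{c(t-1),\dots,c(t-r)\}$ to a set of exactly $r$ colours by adding the smallest missing ones. Call $t$ a reset if $c(t)$ belongs to this set. Given all earlier colours, this has probability $1/M$, which proves 3. Two non-reset times within distance $r$ have different colours, since otherwise the later one would be a reset.

Declare all resets to be cuts. Then go through the colours in order. At stage $i$, declare a non-reset time of colour $i$ to be a cut if no cut from an earlier stage lies within distance $r$. Each stage increases the range of dependence by $r$, which proves 1. At the end, every time is within distance $r$ of a cut, and a non-reset cut is farther than $r$ from every other cut. This proves 2. ∎

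The last lemma adapts the factorisation of Dixmier and Malliavin [18] so as to preserve positivity.

**Lemma A.7 (Factorisation).** *Let $\hat p(x'\mid m,a)$ be a smooth positive density in $x'\in Q$, with $m$ and $a$ in boxes. There are smooth positive densities $q_1(\xi\mid m)$ on a cube and $q_2(x'\mid\xi,a)$ on $Q$ such that*
$$\hat p(x'\mid m,a)=\int q_1(\xi\mid m)\,q_2(x'\mid\xi,a)\,d\xi .$$

*Proof.* Rescale so that the box of $m$ lies inside the open unit cube, and regard that cube as a torus. Extend $\hat p$ smoothly in $m$, interpolate to the constant $1$ with a cutoff, and normalise in $x'$. This gives a smooth positive periodic extension $F_0$.

Put $F_j=(I-\epsilon_j\nabla_m^2)F_{j-1}$, choosing $0<\epsilon_j\le2^{-j}$ so that
$$\|F_j-F_{j-1}\|_{C^j}\le2^{-j-1}\min F_0 .$$
The limit $q_2$ is smooth and positive, and integrates to $1$ in $x'$.

The operator $(I-\epsilon\nabla^2)^{-1}=\int_0^\infty e^{-s}e^{s\epsilon\nabla^2}ds$ is convolution with a probability density bounded away from zero. The infinite convolution of these densities has Fourier coefficients $\prod_j(1+4\pi^2\epsilon_j|n|^2)^{-1}$. They decay faster than any power of $|n|$, so it has a smooth density $\chi$. Also $\chi>0$, because it is the convolution of the first factor with a probability measure. Comparing Fourier coefficients gives $\chi*q_2=F_0$. Take $q_1(\xi\mid m)=\chi(m-\xi)$. ∎

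### A.3 Proofs of Main Results

**Proof of Theorem 5.1(a).** In Steps 1–3 we assume that $p$ is smooth. Fix $\lambda<\rho<\sigma<\tau$.

*Step 1: the process.* Choose an integer $M\ge2$ with $1/M<p_-$ and $\lambda/(1-1/M)<\rho$. Write
$$p=\tfrac1M+\big(1-\tfrac1M\big)\bar p .$$
On signed measures of mass zero, $P_v=(1-1/M)\bar P_v$. Thus the smooth positive density $\bar p$ has mixing rate $\lambda/(1-1/M)$. Apply Lemma A.5 to $\bar p$ to obtain $r$. Fix samplers for $\bar p$ of all lengths $n\le2r+1$, with gain at most $\rho^n$ when $n>r$.

Take i.i.d. uniform colours as in Lemma A.6. Independently, let $\omega(t)$ be i.i.d., each consisting of independent seeds for these samplers and a uniform point of $Q$. For consecutive cuts $t'<t''$, compute $X$ on $(t',t'']$ from $X(t')$ and $\omega(t')$ as follows.

- If $t''\notin\mathcal R$, use the sampler of length $t''-t'$.
- If $t''\in\mathcal R$, use the sampler of length $t''-t'-1$ for the interior times, if any, and let $X(t'')$ be the uniform point.

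In both cases $X(t')\mapsto X(t'')$ is $\rho^{t''-t'}$-Lipschitz. Starting at ever earlier cuts therefore defines a unique solution $X$ on $\mathbb Z$, for all sequences of inputs, colours and seeds.

Given the colours, $X(t')$ uses only seeds from before the cut $t'$. So $X$ is conditionally a Markov chain, whose transition density into $t$ is $1$ for $t\in\mathcal R$ and $\bar p(\cdot\mid X(t-1),v(t-1))$ otherwise. Almost surely there are arbitrarily early resets, so this conditional law depends on the colours only through $\mathcal R$. By Lemma A.6(3), $(\mathcal R,X)$ has the law of the chain that tosses a fresh $1/M$-coin at each step to choose between $1$ and $\bar p$. Hence $X$ has the law of the state in (1).

*Step 2: a finite recursion.* Put $W'=W+2r+1$ and $e(t)=(c(t+W'),\omega(t))$. This process is i.i.d. with values in a compact set $\mathcal E$. Write $\zeta=(v,e)$.

Fix $K\ge1$. The last cut $t_0\le t-K$ satisfies $t_0\ge t-K-2r$. To compute $X(t)$ from $X(t_0)$, we need inputs and seeds up to time $t-1$, and the cuts and resets in $[t-K-2r,t+2r]$. With $J=K+2r+W+W'$, all of this is determined by $\zeta(t-1),\dots,\zeta(t-J)$. Therefore
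$$X(t)=\Psi\big(X(t-K),\dots,X(t-K-2r);\ \zeta(t-1),\dots,\zeta(t-J)\big).\tag{5}$$
The same computation defines $\Psi$ on all of $Q^{2r+1}\times(U\times\mathcal E)^J$, and $\Psi$ does not depend on $t$. It is bounded, and Lipschitz for each of the finitely many values of the discrete variables. Hence it is Lipschitz.

The last cut before $t$ is at least $t-2r-1$. So the complete blocks contribute a gain of at most $\rho^{K-2r-1}$, and the final block contributes a bounded factor. The Lipschitz constant of $\Psi$ in its $X$-arguments is therefore at most $C_1\rho^K$, with $C_1$ independent of $K$.

*Step 3: state-space form.* For $\Lambda>0$, define
$$s(t)=\Big(\big(\sigma^jX(t-j)\big)_{0\le j<K+2r},\ \big(\Lambda\sigma^j\zeta(t-j)\big)_{1\le j\le J}\Big).$$
The state set is the corresponding compact product of scaled copies of $Q$ and $U\times\mathcal E$. The map $f$ shifts both lists, multiplies them by $\sigma$ and drops their oldest entries. It inserts $\Lambda\sigma\zeta(t)$ and the value $X(t+1)$ given by (5). It is Lipschitz and preserves the state set. Moreover,
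$$|f(s,\zeta)-f(s',\zeta)|^2\le(\sigma^2+\gamma^2)|s-s'|^2,\qquad\gamma=\frac{C_1\rho^K}{\sigma^{K+2r}}+\frac{\operatorname{Lip}\Psi}{\Lambda\sigma^J}.$$
Choose first $K$ and then $\Lambda$ so large that $\sigma^2+\gamma^2\le\tau^2$. The displayed $s(t)$ is a trajectory on $\mathbb Z$, so it is the steady state, and its first entry is $X(t)$.

*Step 4: general $\phi$ and $h$.* Apply Lemma A.7 with $a=v$, and consider the alternating chain
$$\xi(t)\sim q_1(\cdot\mid\phi(x(t))),\qquad x(t+1)\sim q_2(\cdot\mid\xi(t),v(t)).$$
Its $x$-component has the required law. Its $\xi$-component has transition density
$$\int q_2(x\mid\xi,v)\,q_1(\xi'\mid\phi(x))\,dx,$$
which is smooth and positive. Any $k+1$ steps of $\xi$ contain $k$ steps of $x$, so its mixing rate is at most $\lambda$. Realise $\xi$ by Steps 1–3.

Given the whole of $\xi$, the variables $x(t)$ are independent, with densities proportional to
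$$q_2(\cdot\mid\xi(t-1),v(t-1))\;q_1(\xi(t)\mid\phi(\cdot)).$$
These densities are positive and jointly Lipschitz. Append a further independent uniform point to $e(t-1)$, and obtain $x(t)$ from it by the corresponding map $T$. All the arguments are stored in $s(t)$, so $x(t)$ is a Lipschitz function of $s(t)$. Finally, append $w(t)$ to $e(t)$ and let $g$ return $h(x(t),v(t),w(t))$. Enlarging $e$ does not affect the estimate in Step 3. ∎

**Proof of Theorem 5.1(b).** For any realisation, let $y^\circ$ be the output when the noise at times $\le0$ is replaced by an independent copy. Then $y^\circ(k)$ is independent of $y(0)$, and (3) gives
$$|y(k)-y^\circ(k)|\le C_2\tau^{k-1},\qquad k\ge1,\tag{6}$$
uniformly in the input.

Now let $y=x$. Fix $v$, points $z,z'\in Q$ and a Borel set $A$. Let $\pi_0\ge p_-$ be the density of $x(0)$, and put
$$F_1=\frac{p(\cdot\mid z,v(-1))-p(\cdot\mid z',v(-1))}{\pi_0},\qquad F_2=P_{v(k)}(\cdot,A).$$
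Then $\mathbb EF_1(x(0))=0$, $|F_1|\le p_+/p_-$ and $\operatorname{Lip}F_2\le\operatorname{Lip}p$. By the Markov property,
$$P_{v(-1)}\cdots P_{v(k)}(z,A)-P_{v(-1)}\cdots P_{v(k)}(z',A)=\mathbb E\big[F_1(x(0))\big(F_2(x(k))-F_2(x^\circ(k))\big)\big].$$
By (6), $\Delta_{k+2}\le C_3\tau^{k-1}$. Hence $\lambda\le\tau$. ∎

**Proof of Corollary 5.1.** For $n\ge2$, apply Lemma A.7 to the oldest lag, with $a$ collecting the other arguments. Given the past, draw independently
$$\xi(t+1)\sim q_1(\cdot\mid\phi(x(t))),$$
$$x(t+1)\sim q_2\big(\cdot\mid\xi(t-n+2),\phi(x(t)),\dots,\phi(x(t-n+2)),v(t)\big).$$
The variable $\xi(t-n+2)$ has not influenced $x$ up to time $t$. Given that part of $x$, its density is therefore still $q_1(\cdot\mid\phi(x(t-n+1)))$. So $x$ has the required transitions, which determine its law by positivity. The pair $(x,\xi)$ is a system of the same kind with $n-1$ lags and feature map $(\phi,\mathrm{id})$. Induction reduces the claim to Theorem 5.1. ∎

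**Proof of Corollary 5.2.** Use Theorem 5.1(a) with $y=x$. For large $n$, $x(t)$ is uniformly within $\epsilon/2$ of a continuous function of $\zeta(t-1),\dots,\zeta(t-n)$. ReLU networks with one hidden layer are dense in the continuous functions on a compact set [19]. Choose one that approximates this function within $\epsilon/2$.

Let the RNN state consist of its hidden units and the entries $\Lambda4^{-j}(\zeta(t-j)+c\mathbf 1)$, $1\le j<n$, where $c$ makes these entries non-negative. This delay line contributes a part of $A$ of norm at most $1/4$. The hidden units read the current input through $B$, and the delayed inputs through a part of $A$ of norm $O(1/\Lambda)$. Take $\Lambda$ large. ∎

**Proof of Corollary 5.3.** Apply Theorem 5.1(a), and then (3) with constant inputs $\theta$ and $\theta'$. ∎

**Proof of Corollary 5.4.** Realise the data by Theorem 5.1 as well. Data and predictor then form two contractions in series. For some $\tau_1<1$, changing the noise at time $j$ changes the loss at time $t\ge j$ by at most $C\tau_1^{t-j}$. It therefore changes $\hat{\mathcal L}_N(\theta)$ by at most $c_j=C'\tau_1^{\max(-j,0)}/N$, for $j<N$.

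McDiarmid's inequality [20] states that a function $Z$ of independent variables with such bounded differences satisfies $\mathbb Ee^{\beta(\mathbb EZ-Z)}\le e^{\beta^2\sum c_j^2/8}$. It applies here by truncating the remote past. The initial state contributes $|\mathbb E\hat{\mathcal L}_N-\mathcal L|=O(1/N)$. Thus, uniformly in $\theta$,
$$\mathbb Ee^{\beta(\mathcal L-\hat{\mathcal L}_N)}\le e^{(G^2\beta^2+G\beta)/N}.$$
Markov's inequality and the Donsker–Varadhan bound $E_{\hat\rho}Z\le D_{\rm KL}(\hat\rho\|\pi)+\ln E_\pi e^Z$ give the first claim, as in [1].

By contraction, $\mathcal L-\hat{\mathcal L}_N$ is Lipschitz in $\theta$, uniformly in $N$ and the noise. Take $\pi$ uniform on $\Theta$ and $\hat\rho$ uniform on $\theta+(\Theta-\theta)/N$. The divergence is at most $n_\theta\ln N$, and averaging over $\hat\rho$ changes the gap by $O(1/N)$. The choice $\beta=\sqrt{N(n_\theta\ln N+\ln(1/\delta))}$ gives the second claim. ∎

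**Proof of Proposition 5.1.** In each case, suppose that such a realisation exists.

(i) By (6), $y(k)=y^\circ(k)$ almost surely for large $k$, so $y(k)$ is independent of $y(0)$. Their correlation is the $k$th power of the second eigenvalue. That eigenvalue is therefore zero, and the chain is i.i.d.

(ii) For any $n$ and $\epsilon>0$, with positive probability $e(-n),\dots,e(1)$ all lie in one ball of radius $\epsilon$. Applying (3) to $e$ and its shift gives $|y(1)-y(0)|=O(\epsilon+\tau^n)$ on this event, a contradiction.

(iii) Both sets have positive volume, and $x(0)$ and $x^\circ(0)$ are independent. So the event $\{x(t)\in Q_1,\ x^\circ(t)\in Q_2\}$ has positive probability at $t=0$. Condition on both noise sequences up to a time $t\ge0$. On this event, each of $x(t+1)\in Q_1$ and $x^\circ(t+1)\in Q_2$ has conditional probability above $1/2$, so they occur together with positive probability. By induction, the event has positive probability for every $t\ge0$. This contradicts (6), since $Q_1$ and $Q_2$ are a positive distance apart. ∎
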